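# On the Resolution Complexity of Byte-Blasting for String Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** String constraints from software analysis are often solved by byte-blasting: all strings are bounded by a length $L$, and the constraints are translated for a SAT solver. Jha, Seshia and Limaye argued for this approach from NP-completeness. We ask how large the resulting resolution refutations must be.

Over a fixed alphabet, and for a direct encoding with lengths and positions in binary, every unsatisfiable formula of their theory with $k$ symbols has a refutation of size $(kL)^{O(k)}$, even when it uses negated containment. The exponent is optimal up to a constant factor for $k\le \log L/\log\log L$. The hard formula merely denies that containment is transitive along a chain of $k$ links. For $\lfloor L^{1/9}\rfloor$ links we prove the lower bound $L^{\Omega(\log L/\log\log L)}$ for every encoding that translates the literals separately and handles positive containment by selecting a position and routing bits. In the direct encoding, chains of any length have refutations of size $(kL)^{O(\log^3 L)}$.

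## 1 Introduction

A tool that checks string-handling code for vulnerabilities has to show that certain program paths are infeasible. It does so by proving a conjunction of string constraints unsatisfiable. Since the strings live in buffers of bounded size, one can represent each byte by Boolean variables and call a SAT solver.

Jha, Seshia and Limaye [1] defined a theory of bounded strings for this purpose, with equality, containment, extraction and concatenation. From NP-completeness results for its fragments they concluded that byte-blasting should in principle do as well as any other method. They also remarked that choosing the positions of containments appears to be a main source of difficulty.

NP-completeness does not tell us whether the translation makes an easy formula hard. Resolution gives a way to decide this, because a run of a standard clause-learning solver on an unsatisfiable input yields a resolution refutation [2]. Two questions then arise. For a fixed formula, do the refutations grow polynomially with the buffer size? And can resolution efficiently recover the most basic property of containment, its transitivity?

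The main contribution of this paper is an answer to both questions for the direct encoding of Section 3. The first answer is yes. The second is no: transitivity requires refutations of superpolynomial size, although quasi-polynomial size is enough. The superpolynomial bound extends to a broad class of encodings that select a position for each positive containment.

## 2 Related Work

Translation to bit-vectors or SAT underlies string solvers from HAMPI [3] to Woorpje [4] and s2s [5]. We know of no earlier bounds on the resolution size of such translations. For arithmetic, Liew [6] recently showed that the associativity of multiplication is hard for resolution after bit-blasting. Robere, Kolokolova and Ganesh [7] study the proof complexity of SMT solvers in general.

Bulteau et al. [8] study systems of equations between constant targets and concatenations of variables. They give a polynomial algorithm for any fixed number of variables, together with W[1]-hardness results. Chen et al. [9] show that one negated containment with regular constraints is NP-hard, and Havlena et al. [10] show that it is decidable without length bounds. *Our upper bound needs length bounds and has no regular constraints, but it allows equations together with any number of negated containments, and it holds inside resolution.*

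That bound uses three earlier ideas:

1. Word equations with known lengths are governed by a few cuts, as in Plandowski and Rytter [11].
2. Constant patterns can be tracked by the automaton of Aho and Corasick [12].
3. A variable with many possible values can be chosen so that it matches only itself. A version of this idea appears in [10]. We realize it by a counting argument.

Lower bounds of the form $n^{\Omega(k)}$ are known for relativized pigeonhole formulas [13, 14] and for binary encodings of clique formulas [15, 16]. From Atserias, Müller and Oliva [13] and Atserias, Lauria and Nordström [14] we take the method of hiding a small pigeonhole principle, so that a clause is either satisfied or sees little of it. Random fixing of address bits is used as in [16]. *In contrast to those formulas, ours mentions no combinatorial principle, graph or string constant. The pigeonhole principle is planted in the values of the strings.*

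Finally, the samples in our quasi-polynomial refutation are related to Vishkin's deterministic sampling [17], which halves a set of candidate positions with each new letter. We replace the counting in that method by a doubling step that resolution can carry out.

## 3 Theory Definition

The alphabet $\Sigma$ consists of all bit strings of some fixed positive length, such as eight. Logarithms are to base 2. The syntax is that of [1]:

$$
\begin{aligned}
t &::= c \mid s \mid t[i:j] \mid t\,@\,t\\
\textit{predicate} &::= t=t \mid t\sqsupseteq t \mid t\sqsupseteq_i t
\end{aligned}
$$

Here $c$ is a string constant, $s$ is a string variable, and $i,j$ are numbers or index variables. The term $t[i:j]$ is a substring, taken to be empty if the indices are out of range, and $@$ is concatenation. The predicate $u\sqsupseteq v$ says that $v$ occurs in $u$, and $u\sqsupseteq_i v$ says that it occurs at position $i$. The *offset* of an occurrence is the number of letters before it.

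A *formula* is a conjunction of predicates and negated predicates. Its size $k$ is its number of symbols, where a string constant or number counts as one symbol. Every string variable has a length bound. These bounds, the lengths of constants and the indices are all at most $L$, where $L\ge2$. Thus every term has length at most $kL$.

**The direct encoding.** The CNF $\mathrm{BB}_L(\phi)$ gives each term $t$ the *cells* $t\langle0\rangle,\dots,t\langle kL-1\rangle$, each consisting of the bits of one letter. It also has *control numbers*, written in binary:

- the length of each term;
- the value of each index variable;
- an offset for each positive literal $u\sqsupseteq v$.

Each term and each literal involves at most four control numbers. For every tuple of their values, let $\gamma$ be the conjunction of bits that describes the tuple. We add the following clauses.

1. If the values alone violate a bound, the meaning of the term, or a positive literal, we add $\neg\gamma$.
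2. Otherwise a constant prescribes the letters of its cells, while a concatenation, extraction or positive literal equates at most two pairs of intervals of cells. We add clauses saying that $\gamma$ implies each of these equalities, bit by bit.
3. A negative literal on $u,v$ forbids some of the offsets at which $v$ fits inside $u$. It forbids all of them for $\sqsupseteq$, and at most one for $=$ and $\sqsupseteq_i$. For each forbidden $p$ we add $\gamma\to\bigvee_{q<|v|}z_{p,q}$.

The variables $z_{p,q}$ are private to their literal and come with clauses for $z_{p,q}\to u\langle p+q\rangle\ne v\langle q\rangle$. The CNF has size $(kL)^{O(1)}$, and it is satisfiable exactly when $\phi$ is.

**The transitivity formula.** With all length bounds equal to $L$, let

$$
\tau_k\;=\;x_0\sqsupseteq x_1\ \wedge\ \cdots\ \wedge\ x_{k-1}\sqsupseteq x_k\ \wedge\ \neg(x_0\sqsupseteq x_k).
$$

We call $x_{i-1}\sqsupseteq x_i$ *link* $i$. This formula has size $O(k)$ and lies in the containment fragment C of [1]. At word level it is refuted by $k-1$ uses of transitivity.

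**Positional encodings.** Represent a string by its length and its cells, with unused cells set to zero. Consider a CNF for $\tau_k$ that consists of the length bounds and one part for each literal. Each part uses the representations of its two strings and its own private variables. We call the CNF *positional* if the following hold.

1. The part for the negative literal can be satisfied whenever $x_k$ does not occur in $x_0$.
2. For each link $i$, all lengths $\ell'\le\ell\le L$ and each offset $p\le\ell-\ell'$, there is a substitution that replaces every private variable of the link by a constant or by a possibly negated bit of $x_{i-1}$. Under this substitution the part is satisfied whenever $|x_{i-1}|=\ell$ and $x_i$ is the substring of $x_{i-1}$ of length $\ell'$ at offset $p$.

The direct encoding is positional. So is an encoding that represents offsets in binary, unary or any other way, routes the bits of $x_{i-1}$ through multiplexers or a barrel shifter, and compares the result with $x_i$. Every gate of such a circuit may have its own fully defined variable. The negative literal may use arbitrary auxiliary variables.

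**Strategies.** The size of a resolution refutation is its number of clauses. For upper bounds we use Pudlák's description of resolution as a game [18]. A Prover holds a partial assignment, called its *record*, which is initially empty. It may query a variable and forget values. It wins when the record falsifies an input clause.

A winning strategy can be drawn as an acyclic graph whose nodes are labelled by records. If the graph has $S$ nodes, there is a refutation of size at most $S$, obtained by negating the records. To *read* a cell or number is to query those of its bits that are not already held.

## 4 Complexity Results

We begin with a summary of the results.

1. Every unsatisfiable formula has a refutation of size $(kL)^{O(k)}$ in the direct encoding (Theorem 1).
2. The formula $\tau_k$ shows that this exponent is optimal up to a constant factor for $k\le\log L/\log\log L$. Longer chains need size superpolynomial in $L$ in every positional encoding (Theorem 2).
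3. For every $k$, the direct encoding of $\tau_k$ has a refutation of quasi-polynomial size (Theorem 3). Some restriction on $k$ in the second statement is therefore necessary.

### 4.1 The Full Theory

Without negated containment, one can simply branch on all lengths, offsets and mismatch positions. A negated containment, however, needs a separate mismatch for each of its offsets, and branching on all of these is exponential in $L$.

**Theorem 1.** *If $\phi$ is an unsatisfiable formula of size $k$, then $\mathrm{BB}_L(\phi)$ has a resolution refutation of size $(kL)^{O(k)}$.*

*Proof:* Put $n=k^2L$. The Prover first reads and keeps all control numbers. There are $n^{O(k)}$ outcomes. Fix one that falsifies no clause.

At most $n$ cells are now in use. They are subject to the constants and to $O(k)$ equations between intervals. Each negative literal that forbids some offset gives a pair of intervals $(U,V)$, such that the forbidden offsets are exactly the placements of the *pattern* $U$ inside $V$. The patterns have total length at most $n$, and there are at most $2n$ placements in all.

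**Tiles.** Mark both ends of every term, every equated interval and every $V$. These are the $O(k)$ initial marks. Whenever a boundary strictly inside an equated interval is marked, mark the corresponding boundary in its partner, and repeat until nothing changes.

The marks cut the terms into *blocks*. Each equation matches the blocks of one interval with those of the other. Call a class of the resulting equivalence relation on blocks a *tile*. The equations hold exactly when all blocks of each tile carry the same word.

There are $O(k)$ tiles. Indeed, if the right end of a block is not an initial mark, it was copied from an earlier mark, and the block is matched with the block ending at that earlier mark. By induction, every tile has a block that ends at an initial mark.

Call two cells *linked* if they have the same position in blocks of the same tile. If the Prover holds linked cells with different letters, it wins with $n^{O(1)}$ nodes by following a path of cell equalities between them.

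Choose a representative block for each tile. The Prover reads a tile in this block. It first reads the tiles that meet a constant term. An answer that differs from any prescribed letter gives a win, so at most one outcome remains. These tiles are now *known*, and the others are *unknown*.

A placement is an *evident match* if any two cells that face each other are either linked or have representatives held with the same letter. An evident match gives a win with $n^{O(1)}$ nodes. The Prover queries the variables $z_{p,q}$ of the placement until one is true, and wins if none is. It then reads the two cells. If they agree, a clause is falsified. If they differ, it holds two linked cells with different letters.

**Rounds.** Each round either wins or makes one more tile known. Let $\mathcal W$ be the set of words spelled by those intervals of patterns that lie entirely in known tiles, together with the empty word. This set is closed under substrings and has at most $n^2+1$ elements.

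For every unknown tile, the Prover reads from the left until the word read is outside $\mathcal W$ or the tile is exhausted. It does the same from the right. These *end pieces* have $n^{O(1)}$ possible values for each tile. If there is now an evident match, the Prover wins. Suppose there is none. In particular, no pattern is empty.

For an unknown tile $X$, let $F_X$ be the set of values of the fully known patterns $U$ whose interval $V$ contains a block of $X$. Let $S_X$ be the set of words of the length of $X$ that agree with its end pieces and contain no word of $F_X$.

The *state* of a word is its longest suffix that is a prefix of a word of $F_X$, or the empty word if there is none. There are at most $n+1$ states. The state and the next letter determine the next state. They also contain any occurrence of a word of $F_X$ that ends at that letter.

**Claim.** *Some unknown tile $X$ has $|S_X|\le16n^3$.*

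Assume the claim for now. The Prover reads such an $X$ from left to right. It keeps the whole prefix as long as that prefix extends to a word of $S_X$. There are $n^{O(1)}$ such prefixes. If it reads a word of $S_X$, then $X$ becomes known. The Prover forgets the end pieces of the other unknown tiles and starts a new round.

If the prefix has no such extension, the Prover continues reading, but keeps only the current state in addition to the end pieces. Every continuation meets a word of $F_X$. This property depends only on the position and the state, so nodes that agree on both can be merged. With $n^{O(1)}$ nodes the Prover reaches a held occurrence of a word of $F_X$, which is an evident match.

A round has $n^{O(k)}$ nodes. It leads to only $n^{O(1)}$ different starting records for the next round, since these are determined by $X$, its end pieces and an element of $S_X$. A play has $O(k)$ rounds. The whole strategy therefore has $n^{O(k)}$ nodes.

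**Proof of the claim.** Suppose that $|S_X|>16n^3$ for every unknown tile $X$. This includes the case in which no tile is unknown. Choose the value of each unknown $X$ uniformly and independently from $S_X$. All equations and constants are then respected. We show that with positive probability no placement matches, which contradicts the unsatisfiability of $\phi$.

Fix a placement of $U$ against an interval $W\subseteq V$.

*Case 1: some block of an unknown tile $X$ is contained in $U$ or $W$, and the interval facing it is not a block of $X$.* Fix the values of all other tiles. Let $\xi$ be the value of $X$ and let $\ell=|\xi|$. A match implies

$$\xi=\xi' w\,\xi'',\tag{1}$$

where $w$ is fixed, $\xi'$ is a proper suffix of $\xi$, and $\xi''$ is a proper prefix of $\xi$. The three lengths are fixed and may be zero.

Let $h=\lfloor\ell/2\rfloor$. A solution of (1) is determined by its first $h$ letters. To see this, consider a position $i\ge h$, counting from zero.

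- If it lies in $w$, its letter is fixed.
- If it lies in $\xi''$, it repeats an earlier letter.
- If it lies in $\xi'$, then $|\xi'|>h$. So $\xi$ has period $\ell-|\xi'|\le h$, and the position again repeats an earlier letter.

By symmetry, a solution is also determined by its last $\ell-h$ letters.

Group the words of $S_X$ by their state $s$ after $h$ letters. Two words in one group can exchange their second parts and remain in $S_X$. Each group is thus a product $A_s\times B_s$, and it contains at most $\min(|A_s|,|B_s|)$ solutions. By the Cauchy–Schwarz inequality, the probability of a match is at most

$$
\frac1{|S_X|}\sum_s\sqrt{|A_s||B_s|}\ \le\ \sqrt{\frac{n+1}{|S_X|}}\ <\ \frac1{2n}.
$$

*Case 2: every block of an unknown tile contained in $U$ or $W$ faces a block of the same tile.* Suppose the placement matches for some choice of values. Facing cells in these blocks are linked. All other cells of $U$ are known. Every other cell of $W$ is either known or lies in a block $B$ of an unknown tile $X$ that is not contained in $W$.

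For such a block $B$, the cells facing $B\cap W$ are known, so $B\cap W$ carries a word of $\mathcal W$. If $W$ lay strictly inside $B$, this word would belong to $F_X$, which the definition of $S_X$ excludes. Hence $B\cap W$ is a prefix or suffix of $B$. Since it carries a word of $\mathcal W$, it lies within an end piece. The match is therefore evident, contrary to our assumption. So in this case the probability of a match is zero.

A union bound over the at most $2n$ placements proves the claim. $\Box$

**Corollary 1.** *Satisfiability of formulas of size $k$ can be decided in time $(kL)^{O(k)}$.*

*Proof:* Try to construct the strategy above. Dynamic programming over positions and states counts each $S_X$, and lists it when it is small. If the claim fails in some round, its proof shows that the formula is satisfiable. Otherwise the construction produces a refutation. $\Box$

### 4.2 Containment (C): Lower Bounds

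**Theorem 2.** *There is a constant $\varepsilon>0$ such that the following hold for all sufficiently large $L$.*

*(a) For $2\le k\le L^{1/9}$, every resolution refutation of $\mathrm{BB}_L(\tau_k)$ has size at least $L^{\varepsilon\min(k,\ \log L/\log\log L)}$.*

*(b) For $k=\lfloor L^{1/9}\rfloor$, every resolution refutation of any positional encoding of $\tau_k$ has size at least $L^{\varepsilon\log L/\log\log L}$.*

We construct strings in which the residues of the total offset modulo $d$ primes place $d$ pigeons in $d-1$ holes. A collision produces a mismatch between $x_0$ and $x_k$. We then show that each clause of a small refutation controls only a few of the residues.

We use the parameters

$$
m=\Big\lfloor\frac{\log L}{8}\Big\rfloor,\qquad s=\lceil2\log m\rceil,\qquad d=\Big\lfloor\frac m{512s}\Big\rfloor,\qquad g=2^{4m}.
$$

Thus $d=\Theta(\log L/\log\log L)$ and $k\le2^m$.

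**Lemma 1.** *For large $m$ there are distinct primes $\pi_1,\dots,\pi_d\in(2^{s-1},2^s]$ whose product $Q$ has the following property. For every $F\subseteq\{0,\dots,m-1\}$ with $|F|\ge m-m/256$, the subset sums of $\{2^i:i\in F\}$ cover all residues modulo $Q$.*

*Proof:* A *change* in a bit string is a pair of adjacent unequal bits. Call a set of $t\ge1$ primes from the interval, with product $n$, *bad* if some reduced fraction $a/n\in(0,1)$ has fewer than $ts/32$ changes in its first $2ts$ binary digits.

Distinct fractions with denominators at most $2^{ts}$ differ by at least $2^{-2ts}$, so their first $2ts$ digits differ. The binary entropy of $1/64$ is less than $1/8$. Hence at most $2\cdot2^{ts/4}$ digit strings have so few changes, and there are at most that many bad sets of size $t$.

The interval contains $M=\Omega(2^s/s)$ primes, and $d\le2^{s/2}$. A random set of $d$ of these primes contains a bad set with probability at most

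$$\sum_{t\ge1}2\,(2^{s/4}d/M)^t<1.$$

Fix a choice that contains no bad set.

Let $0<a<Q$. In lowest terms, the denominator of $a/Q$ is a product of $t\ge1$ of the chosen primes. It is odd, so every tail of the binary expansion is the expansion of a reduced fraction with the same denominator. The first $m$ digits of $a/Q$ therefore have at least $\lfloor m/(2ts)\rfloor\, ts/32\ge m/128$ changes.

If digits $i+1$ and $i+2$ differ, the fractional part of $2^ia/Q$ lies in $[1/4,3/4]$. At least $m/256$ such $i$ belong to $F$. With $\omega=\exp(2\pi\sqrt{-1}/Q)$ we obtain

$$
\prod_{i\in F}\Big|\frac{1+\omega^{a2^i}}2\Big|\le2^{-m/512}\le\frac1Q .
$$

By Fourier inversion, a random subset sum takes any given residue with probability at least $\frac1Q\big(1-\frac{Q-1}Q\big)>0$. $\Box$

Note that $Q\le2^{m/512}$ and $Q=L^{\Omega(1)}$.

*Proof of Theorem 2:* Fix a positional encoding. The two parts share everything except the last step.

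**The assignments.** For an integer $\theta$ and $1\le j\le d$, define the *colour*

$$\chi_j(\theta)=(\theta\bmod\pi_j)\bmod(d-1).$$

Since $\pi_j\ge d$, each $\chi_j$ takes all $d-1$ values. A pair $e=\{j,j'\}$ *collides* at $\theta$ if $\chi_j(\theta)=\chi_{j'}(\theta)$. At every $\theta$ some pair collides.

We use only the all-zero and all-one letters, and write strings in rows of $g$ *columns*. Choose a row $y$ uniformly at random. Independently choose a uniformly random injection $\kappa$ from the $\binom d2$ pairs to the columns. Columns outside its image are *ordinary*. Let $y_\theta$ be $y$ with the letter in column $\kappa(e)$ complemented for every pair $e$ that collides at $\theta$.

Given an integer vector $\vec r\in[0,2^m)^k$, put $\theta_i=r_1+\dots+r_i$ and

$$
x_i=y_{\theta_i}\,y_{\theta_i+1}\cdots y_{\theta_i+(k-i)2^m}\quad(0\le i<k),\qquad x_k=y.
$$

The lengths do not depend on $\vec r$ and are at most $2^{6m+1}\le L$. The strings $x_0$ and $x_k$ do not depend on $\vec r$ at all.

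With probability $1-o(1)$, the row $y$ does not occur in $x_0$. It is not equal to any $y_\theta$. An occurrence across two rows would mean that $y$ differs from one of its nontrivial rotations in at most $d^2$ places. Each such rotation compares at least $g/3$ disjoint pairs of independent letters. By a Chernoff bound and a union bound, this event has probability at most $g\,2^{-\Omega(g)}$.

Let $\alpha(\vec r)$ be the assignment that represents these strings and sets the private variables as follows. Those of link $i$ follow the substitution for the offset $gr_i$. Those of the negative literal get values independent of $\vec r$, chosen to satisfy its part if $y$ does not occur in $x_0$.

In that event only clauses of link $k$ can be false. They too would be true if $x_k$ were changed to $y_{\theta_k}$. Hence:

$$
\begin{gathered}\text{Every input clause falsified by }\alpha(\vec r)\text{ mentions a cell of }x_k\\ \text{in a column }\kappa(e)\text{ such that }e\text{ collides at }\theta_k.\end{gathered}\tag{2}
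$$

**Narrow clauses.** Let $C$ be a clause. Let $C_0$ consist of its literals on cells in use. For each link $i$ and each $r\in[0,2^m)$, let $C_{i,r}$ be obtained from its literals on private variables of link $i$ by applying the substitution for the offset $gr$. These are the *pieces* of $C$, and there are at most $2^{2m+1}$ of them. Under $\alpha(\vec r)$, the clause $C$ is the disjunction of $C_0$, the pieces $C_{i,r_i}$, and literals whose values do not depend on $\vec r$.

A piece is *small* if it mentions fewer than $m^2$ columns, and *large* otherwise. Let $T(C)$ be the set of columns mentioned by small pieces. This set does not depend on $y$ or $\kappa$, and $|T(C)|\le2^{2m+1}m^2$. Let $J(C)$ be the union of the pairs $e$ with $\kappa(e)\in T(C)$.

Call $C$ *narrow* if $|J(C)|<d/3$ and every large piece has a literal in an ordinary column that $y$ makes true. Such a literal is true under every $\alpha(\vec r)$.

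A large piece mentions at least $m^2-d^2$ ordinary columns, whose letters are independent. Also, $|J(C)|\ge d/3$ requires $\kappa$ to map at least $\lfloor d/6\rfloor$ pairs into $T(C)$. Thus, for every fixed $C$,

$$
\Pr[C\text{ is not narrow}]\le2^{2m+1}2^{-(m^2-d^2)}+\Big(\frac{d^2\,|T(C)|}g\Big)^{\lfloor d/6\rfloor}=L^{-\Omega(d)}.\tag{3}
$$

**Flexible clauses.** Let $\mathcal R$ be a nonempty set of vectors. Call $C$ *flexible* if, whenever $\vec r\in\mathcal R$ and $\alpha(\vec r)$ falsifies $C$, some link $i$ has the following property. For every residue modulo $Q$ there is $\vec r\,'\in\mathcal R$ such that

- $\vec r\,'$ agrees with $\vec r$ outside coordinate $i$;
- $r_i'$ has the given residue;
- $C_{i,r'_i}$ is false under $\alpha(\vec r\,')$.

**Claim.** *If $y$ does not occur in $x_0$, then every refutation contains a clause that is not narrow or not flexible.*

Suppose all its clauses are narrow and flexible. Call $(C,\vec r)$ *safe* if $\vec r\in\mathcal R$, the assignment $\alpha(\vec r)$ falsifies $C$, and the colours $\chi_j(\theta_k)$ for $j\in J(C)$ are distinct. The empty clause is safe with any $\vec r\in\mathcal R$.

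Let $(C,\vec r)$ be safe, and let $C$ be derived from $C'$ and $C''$. The set $J=J(C)\cup J(C')\cup J(C'')$ has at most $d-1$ elements. Put $H=\prod_{j\in J(C)}\pi_j$. By the Chinese remainder theorem there is $\theta^*\equiv\theta_k\pmod H$ whose colours on $J$ are distinct. Use flexibility to change one coordinate $r_i$ so that the new total is congruent to $\theta^*$ modulo $Q$. Call the new vector $\vec r\,'$.

The change is a multiple of $H$, so every cell in a column of $T(C)$ keeps its value. The pieces $C_0$ and $C_{h,r_h}$ for $h\ne i$ were false. They are therefore small, and they stay false. The piece $C_{i,r_i'}$ is false by the choice of $\vec r\,'$. Thus $\alpha(\vec r\,')$ falsifies $C$, and hence one of $C'$ and $C''$. That premise is safe with $\vec r\,'$.

Repeating this step, we reach a safe pair $(C,\vec r)$ in which $C$ is an input clause. Its piece $C_0$ is false and hence small. By (2), $J(C)$ contains a pair that collides at $\theta_k$. This contradicts safety and proves the claim.

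It remains to choose $\mathcal R$ at random, independently of $y$ and $\kappa$.

**Part (a).** The private variables of link $i$ are the bits of $gr_i$. Of these, $m$ are the bits of $r_i$ and the rest are zero. Freeze each of the $km$ bits of $\vec r$ independently with probability $1/1024$, to a uniformly random value. Let $\mathcal R$ consist of the vectors that respect the frozen bits. By Markov's inequality, with probability at least $1/2$ at most $km/512$ bits are frozen.

In that event, every clause that mentions at most $km/512$ bits of $\vec r$ is flexible. Indeed, some link has at most $m/256$ bits that are frozen or mentioned. By Lemma 1, its other bits can be set to reach any residue.

A clause that mentions more bits is satisfied by a frozen bit, and so is vacuously flexible, except with probability at most $(1-1/2048)^{km/512}=L^{-\Omega(k)}$. For a refutation of size $S$, the claim and (3) now give

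$$S\,\big(L^{-\Omega(d)}+L^{-\Omega(k)}\big)\ge\tfrac12-o(1).$$

This proves (a).

**Part (b).** Here $k\ge Q^4$. Choose a uniform vector $\vec\rho\in[0,Q)^k$ and an independent uniform set $\Phi$ of $d$ links. Let $\mathcal R$ consist of the vectors in $[0,Q)^k$ that agree with $\vec\rho$ outside $\Phi$.

Fix $C$, $y$ and $\kappa$. Call link $i$ *active* at $\vec r$ if $C_{i,r}$ is true under $\alpha(\vec r)$ for some $r\in[0,Q)$. These pieces mention only $x_{i-1}$, so their values depend only on $r_1,\dots,r_{i-1}$. An inactive link in $\Phi$ has the property required for flexibility.

Let $\vec r$ be uniform in $[0,Q)^k$ and independent of $\Phi$, and reveal its coordinates in order. At each active link, the next coordinate makes $C$ true with conditional probability at least $1/Q$. The probability that $C$ is false and at least $Q^2$ links are active is thus at most $\exp(-Q)$. If fewer links are active, they include all of $\Phi$ with probability at most $(Q^2/k)^d\le Q^{-2d}$.

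Every vector of $\mathcal R$ is obtained from $\vec\rho$ by adding some $\vec u\in[0,Q)^d$, modulo $Q$, to the coordinates in $\Phi$. For each fixed $\vec u$ the result is uniform and independent of $\Phi$. Therefore

$$
\Pr[C\text{ is not flexible}]\le Q^d\big(\exp(-Q)+Q^{-2d}\big)=L^{-\Omega(d)}.
$$

Together with (3) and the claim, this gives $S\ge L^{\Omega(d)}$ and proves (b). $\Box$

The proof uses a single vector of lengths. Both bounds therefore remain valid if those lengths are supplied as unit clauses.

**Corollary 2.** *There is no function $f$ for which the bound in Theorem 1 can be replaced by $f(k)\,L^{o(k)}$.*

*Proof:* The formula $\tau_k$ has size $O(k)$. Fix a large $k$ and let $L$ grow in Theorem 2(a). $\Box$

### 4.3 Containment (C): A Quasi-Polynomial Upper Bound

The Prover has no variable in which to store a sum of offsets. It can, however, carry a sample of letters along the chain and see where the sample lands. We use samples that may be large but have short descriptions.

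A *0-cube* is a single cell with a letter. A *$(t+1)$-cube* is the union of a $t$-cube $\sigma$, a translate $\sigma+\delta$ carrying the same letters, and two cells at distance $\delta$ carrying different letters. These sets may overlap, but must agree where they do. There are $L^{O(t+1)}$ possible $t$-cubes in a string of length at most $L$.

**Lemma 2.** *If a string of length at most $L$ contains a $t$-cube, then $2^t\le L$.*

*Proof:* Let $\sigma_0\subseteq\dots\subseteq\sigma_t$ be built with the shifts $\delta_1,\dots,\delta_t$. Then $\sigma_t$ contains $\sigma_j+u$ for every subset sum $u$ of $\delta_{j+1},\dots,\delta_t$. It suffices to show that all $2^t$ subset sums of $\delta_1,\dots,\delta_t$ are distinct.

Suppose two subsets have the same sum, and let $j$ be the least index in exactly one of them. Then $u=u'+\delta_j$ for two subset sums $u,u'$ of $\delta_{j+1},\dots,\delta_t$. Let $v$ and $v+\delta_j$ be the cells with different letters added in $\sigma_j$. The cell $v+u=v+\delta_j+u'$ carries both letters, which is impossible. $\Box$

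**Theorem 3.** *For all $k\ge1$ and $L\ge2$, the CNF $\mathrm{BB}_L(\tau_k)$ has a resolution refutation of size $(kL)^{O(\log^3L)}$.*

*Proof:* Put $\lambda=\lceil\log L\rceil$ and $\ell_i=|x_i|$. If the Prover ever holds $\ell_i<\ell_j$ with $i<j$, it scans the lengths in between, finds a link where the length increases, reads its offset and wins. Below we omit answers that lead to this win or that falsify a clause directly.

**Segments.** Starting with $a=0$, the Prover scans the lengths until one falls below $(1-\frac1{10\lambda})\ell_a$. If this length is $\ell_{b+1}$, then $x_a,\dots,x_b$ is a *segment*. The Prover keeps $\ell_a$, $\ell_b$ and the offset of link $b+1$, and continues with $a=b+1$. The last segment ends at $x_k$. There are $O(\lambda^2)$ segments, and this stage has $(kL)^{O(\lambda^2)}$ nodes.

Consider one segment. Write $X=x_a$, $Y=x_b$, $R=\ell_a-\ell_b$ and $c=\lfloor\ell_a/2\rfloor$. We have $\ell_a\ge10\lambda R$. The Prover uses two operations, each costing $(kL)^{O(1)}$ nodes for a given starting node.

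1. *Lifting.* Any set of letters held in $Y$ can be copied to $X$ one link at a time. The Prover reads the next length and offset, reads the corresponding cells, and forgets the previous intermediate copy and its numbers. It ends with a copy in $X$ shifted by some $p\in[0,R]$.
2. *Lowering.* In the same way, letters held in $X$ at positions in $[R,\ell_b)$ can be copied to $Y$, shifted by $-p$ for some $p\in[0,R]$. At each intermediate string the accumulated shift is at most $R$ and the length is at least $\ell_b$, so no letter falls outside the string.

**Configurations.** If $R=0$, the *current offset* of the segment is $p^*=0$. If $R>0$, the Prover maintains a configuration with three components.

1. A $t$-cube $\sigma$ held in $Y$, within distance $(2t+2)R$ of $c$.
2. A nonempty set $P\subseteq[0,R]$ such that $\sigma+p$ is held in $X$ for every $p\in P$. Let $\delta$ be the greatest common divisor of the differences in $P$, with $\delta=0$ if $|P|=1$. An offset in $[0,R]$ is *eligible* if it differs from the elements of $P$ by multiples of $\delta$.
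3. An eligible current offset $p^*$, and bounds $lo<p^*<hi$. Initially $lo=-1$ and $hi=R+1$. Any other value of a bound is supported by a *fence*.

A fence is a set of held letters of $X$ and $Y$, constructed below. It *excludes* an offset $p$ if it contains different letters at $X\langle p+q\rangle$ and $Y\langle q\rangle$ for some $q$. The fence for $lo$ excludes all eligible $p\le lo$, and the fence for $hi$ excludes all eligible $p\ge hi$. Whenever $t$ or $P$ changes, the fences are dropped, the bounds are reset, and $p^*$ is taken from $P$.

The first configuration is obtained by reading and lifting $Y\langle c\rangle$. The *rank* of a configuration is $(t,\,|P|,\,lo-hi)$, ordered lexicographically.

**Claim.** *If the Prover also holds a mismatch $X\langle p^*+q\rangle\ne Y\langle q\rangle$, then with $(kL)^{O(1)}$ nodes it can win or reach a configuration of higher rank.*

If $R=0$, lifting $Y\langle q\rangle$ wins. If $R>0$ and $\delta=0$, the Prover lifts $\sigma$ together with $Y\langle q\rangle$. The resulting offset differs from $p^*$ and is added to $P$.

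Now let $\delta>0$. Choose $q_0\in[c,c+\delta)$ with $q_0\equiv q\pmod\delta$. The Prover reads $X\langle q_0+p\rangle$ for the eligible $p$ in increasing order, and stops if two consecutive letters differ.

*Case 1: all these cells carry one letter $e$.* Assume $q\ge q_0$, as the other case is the mirror image. The Prover continues reading $X$ to the right in steps of $\delta$. It stops at the first position $\beta$ with a letter other than $e$, or at the end of $X$. It then reads $Y$ at $q_0,q_0+\delta,\dots,q$, stopping at the first position $\alpha$ with a letter other than $e$, if there is one.

These letters and the mismatch form a fence. Since it consists of two constant progressions and at most four other letters, there are $L^{O(1)}$ possible fences. This fence excludes $p^*$. We check that the eligible offsets it does not exclude all lie on one side of $p^*$.

- Suppose $\alpha$ exists, and let $p$ be eligible. If $\beta$ does not exist or $\beta>\alpha+p$, then $X\langle\alpha+p\rangle=e$ is in the fence, so $p$ is excluded. If $\beta<\alpha+p$, then $q_0<\beta-p<\alpha$. So $Y\langle\beta-p\rangle=e$ is in the fence, and $p$ is again excluded. At most the single offset $\beta-\alpha$ remains.
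- Suppose $\alpha$ does not exist. Then $Y\langle q\rangle=e$, so $\beta$ exists and $\beta\le p^*+q$. Every eligible $p\ge p^*$ satisfies $q_0<\beta-p\le q$ and is excluded.

The new fence therefore supports either $lo=p^*$ or $hi=p^*$, and it replaces the old fence on that side. The Prover lifts $\sigma$ together with the letters of $Y$ in its fences. The resulting offset $p$ is excluded by neither fence. If $p$ is eligible, it becomes the current offset, and $hi-lo$ has decreased. Otherwise $p$ is added to $P$.

*Case 2: two cells $v$ and $v+\delta$ of $X$, both in $[c,c+2R]$, carry different letters.* Let $p_0=\min P$. Write $\delta$ as a sum of steps $\pm(p-p_0)$ with $p\in P$, allowing repetitions. Start at $v$. Take an unused positive step when below $v+\delta$ and an unused negative step when above it. This gives a walk to $v+\delta$ that stays in $[c-R,c+3R]$. Remove any loops from it.

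The Prover reads $X$ along this walk until the letter changes. It then holds two cells with different letters at distance $p-p_0$ for some $p\in P$. Together with $\sigma+p_0$ and $\sigma+p$, they form a $(t+1)$-cube in $X$.

By Lemma 2, $t+1\le\lambda$. The new cube lies within distance $(2t+3)R\le(2\lambda+1)R$ of $c$, and hence inside $[R,\ell_b)$. The Prover lowers it and obtains a $(t+1)$-cube in $Y$ within distance $(2t+4)R$ of $c$. The offset found by lowering becomes the only element of $P$. This proves the claim.

**The strategy.** The Prover holds a configuration for every segment with $R>0$. Let $p$ be the sum of all current offsets and of the offsets of the links between segments. Then $0\le p\le\ell_0-\ell_k$.

The Prover queries the variables $z_{p,q}$ and obtains a mismatch between $x_0\langle p+q\rangle$ and $x_k\langle q\rangle$. It reads the corresponding cells in the first and last strings of the segments, in order, until two consecutive ones differ. If they lie across a link between segments, it wins, because it holds the offset of that link. Otherwise it applies the claim to that segment. It then forgets everything except the segment data and the configurations, and repeats.

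Each repetition raises one rank and leaves the others unchanged, so the strategy is acyclic. Once $\delta>0$, each addition to $P$ replaces $\delta$ by a proper divisor. Hence $|P|\le\lambda+2$. Since also $t\le\lambda$, a segment has $L^{O(\lambda)}$ configurations. With $O(\lambda^2)$ segments, the strategy has $(kL)^{O(\lambda^3)}$ nodes. $\Box$

## 5 Conclusion and Future Work

In the direct encoding, every fixed formula of the theory of [1] has refutations polynomial in the buffer size whenever it is unsatisfiable. In the worst case the degree of the polynomial grows linearly with the formula, and transitivity of containment already forces this growth. Byte-blasting with a positional encoding, followed by resolution, can thus be superpolynomially slower than word-level reasoning.

The lower bounds hold with all lengths fixed, whereas fixing the offsets as well leaves a refutation of polynomial size. This supports the observation in [1] that positions of containment are a real source of difficulty. Our bounds are asymptotic, and the constant in Theorem 2 is very small. The upper bounds show that short refutations exist, and not that a given SAT solver will find them.

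Two questions remain open.

1. *The exact exponent.* For chains of length polynomial in $L$, the worst-case exponent in the direct encoding lies between $\Omega(\log L/\log\log L)$ and $O(\log^3L)$.
2. *Other encodings.* An encoding of a positive containment that defines an equality variable for every pair of cells is not positional. Theorem 2 does not cover it, and we do not know whether it gives $\tau_k$ refutations of polynomial size.
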